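# A DIRECT-type approach for constrained global optimization with unknown smoothness: convergence and attainable rates

Claude

*Autonomous unpublished manuscript*

**Abstract**

The two-level DIRECT-type method of Di Pillo, Liuzzi, Lucidi, Piccialli and Rinaldi singles out the global minimum points of a constrained problem when Lipschitz overestimates are supplied. We study what can be achieved without this information, for feasible problems on a box with exact function values. We define a two-level algorithm whose output approaches the solution set of every problem with continuous objective and Hölder constraints. It needs no constants, exponents or constraint qualifications. More generally, convergence is possible for a family of moduli of continuity of the constraint violation exactly when one modulus dominates them all near zero, up to constants. For Hölder classes with a volume exponent at most the dimension and a calmness exponent, we determine which worst-case rate exponents for the optimality gap and the constraint violation can be attained simultaneously. With a suitable output rule, the algorithm attains any such choice up to logarithmic factors. The negative results also cover randomized algorithms.

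**Keywords.** Global Optimization, Derivative-Free Optimization, DIRECT-type Algorithm, Evaluation Complexity, Adaptation

## 1 Introduction

We consider the global minimization problem

$$
\min f(x)\quad\text{subject to}\quad g(x)\le 0,\quad h(x)=0,\quad x\in\mathcal D=[0,1]^n, \tag{1}
$$

where $f$ and the vector-valued functions $g,h$ are continuous on $\mathcal D$ and are known only through their values. We assume that (1) is feasible. If only bounds are present, the best point of a dense sample converges to the solution set. With general constraints the sample may contain no feasible point, and it is no longer clear which point is the best.

Di Pillo et al. [4] extended the DIRECT algorithm [7] to (1) by selecting hyperintervals first for feasibility and then for optimality. Without global information, their samples are everywhere dense [4, Proposition 5]. Given suitable overestimates of the Lipschitz constants, their strictly nested sequences of hyperintervals shrink precisely to the global minimum points [4, Proposition 6]. These results give no rates.

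Other approaches rely on exact penalties [5], or on Lipschitz estimates and a robust feasible set [13]; see [15] for many DIRECT-type variants. Complexity bounds are available for first-order methods with known gradient Lipschitz constants [17]. Rates are also known for constrained expected improvement, given a feasible sample and kernels whose function spaces contain the data [18].

For bound constrained problems much more is known. The methods SOO [11] and SequOOL [2] adapt to unknown smoothness. With $N$ evaluations and near-optimality dimension $d$, SequOOL has error $O((\log^2N/N)^{1/d})$ if $d>0$ and $\exp(-\Omega(N/\log N))$ if $d=0$. The cost of certifying the error with a known Lipschitz bound is studied in [1, 19].

Our aim is to determine how much of this adaptivity survives under general constraints. We obtain the following results.

(i) A DIRECT-type algorithm identifies the global minimum points of every Hölder problem without constants or constraint qualifications (Proposition 3). With the output rule for Lipschitz problems, it has the two rates above up to factors $(\log N)^{o(1)}$ in the budget. Here $d$ is defined by the volume of the near-optimal sets and need not be known (Corollary 1).

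(ii) A convergent algorithm exists for a family of moduli of continuity of the constraint violation if and only if the family has a common majorant near zero, up to constants. In particular, no algorithm converges on all continuous problems (Proposition 4).

(iii) Our main result, Proposition 5, characterizes the worst-case rate exponents that one algorithm can attain on any collection of the Hölder classes of Definition 1. If the usual penalty function is exact, an unknown Hölder exponent costs at most logarithmic factors. If only a penalty of order $\theta<1$ is exact, keeping the optimal rates for the violation multiplies the exponent of the gap by $\theta$, and this factor is sharp.

To our knowledge, the characterizations in (ii) and (iii) are new. Several ingredients are borrowed. The two-level selection comes from [4], and the sweep through the levels with harmonic quotas comes from [2]. The lower bounds use the classical device of hiding a perturbation between sample points [12]. Our second output rule is in the spirit of Lepskii's method [8]. For cumulative regret in noisy bandits, failure of adaptation was proved in [9], and the attainable rates were described in [6], whose viewpoint we follow. A statistical conflict between optimality and feasibility appears in [16].

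Section 2 recalls the DIRECT-type partition. Section 3 presents the algorithm and settles when convergence is possible. Section 4 characterizes the attainable rates, and Section 5 contains conclusions.

We close this section with some notation. Distances in $\mathcal D$ are measured in the maximum norm $|\cdot|$. Let $f^*$ and $X^*$ be the optimal value and the solution set of (1), and put

$$
w(x)=\left\|\begin{pmatrix}\max\{0,g(x)\}\\ h(x)\end{pmatrix}\right\|_2,\qquad e(x)=\max\{f(x)-f^*,\,w(x)\},\qquad X_t=\{x\in\mathcal D: e(x)\le t\}.
$$

Then $e\ge0$ and $X_0=X^*$. By compactness, $e$ tends to zero along a sequence if and only if the distance to $X^*$ does. We write $\mathcal N(X,r)$ for the largest number of points of $X$ with mutual distances at least $r$. A *modulus* is a continuous, concave, nondecreasing function on $[0,1]$ that vanishes exactly at $0$.

An *algorithm* with budget $N$ evaluates $(f,g,h)$ at no more than $N$ points of $\mathcal D$, chosen adaptively and possibly at random. Whatever values it receives, it returns a point $\hat x(N)\in\mathcal D$, which need not be feasible. Only evaluations are counted.

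## 2 The DIRECT-type framework

We use the Partition Procedure of [4, 7], starting from $\mathcal D$. A hyperinterval with $m$ longest sides is trisected along one of them. Its middle third is trisected along another, and so on until all $m$ directions have been used. The order of the directions is immaterial here. This gives $2m+1$ pieces and requires evaluations at $2m\le 2n$ new centroids.

For a generated hyperinterval $\mathcal D^i$, let $x^i$ be its centroid and $\delta_i$ its *size*, that is, its longest side. Its *level* is the integer $\ell$ such that its volume is $3^{-\ell}$. A nested sequence of generated hyperintervals is *strictly nested* if it has infinitely many distinct members.

**Proposition 1** *The Partition Procedure has the following properties.*

*i) A hyperinterval of level $\ell$ has size $\delta=3^{-\lfloor \ell/n\rfloor}$, and each of its sides equals $\delta$ or $\delta/3$. In particular, $\ell+1\le n\log_3(3/\delta)$.*

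*ii) The centroids of distinct generated hyperintervals of level $\ell$ are at distance at least $\delta/3$.*

*iii) If $f$ and $w$ are $\alpha$-Hölder with constant $C$, then for all $t\ge0$ and $\delta\in(0,1]$,*

$$
\mathcal N(X_t,\delta/3)\le (6/\delta)^n\operatorname{vol}(X_{t+C\delta^\alpha}).
$$

**Proof.** Point i). Only longest sides are trisected. By induction, a hyperinterval therefore has $b$ sides $3^{-a-1}$ and $n-b$ sides $3^{-a}$, for some $a\ge0$ and $0\le b<n$. Its level is $na+b$.

Point ii). Two generated hyperintervals are nested or have disjoint interiors. If they are distinct and of equal volume, the second case holds. Each contains the cube of side $\delta/3$ about its centroid, which gives the claim.

Point iii). Consider the cubes of side $\delta/3$ centred at $\delta/3$-separated points of $X_t$. Their interiors are disjoint, and each meets $\mathcal D$ in a set of volume at least $(\delta/6)^n$. These sets lie in $X_{t+C\delta^\alpha}$, because $e$ is $\alpha$-Hölder with constant $C$. $\square$

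## 3 A two-level algorithm without Lipschitz constants

The algorithm proceeds in stages $k=1,2,\dots$. Its lower level tries every power of two as a Lipschitz constant for $w$. Its upper level ranks the surviving hyperintervals by their objective values.

> **$k$-th stage of the algorithm**
>
> For $\ell=0,1,\dots,2^k-1$, in this order, perform the following steps.
>
> **Step 1:** for each $j\in\mathbb Z$, let $I^w_j$ index the hyperintervals of level $\ell$ in the current partition with $w(x^i)\le 2^j\delta_i$.
>
> **Step 2:** let $I^f_j$ consist of the
> $$q_{\ell j}=\left\lfloor \frac{2^k}{(\ell+1)(1+|j|)^2}\right\rfloor$$
> indices in $I^w_j$ with the smallest values $f(x^i)$. Ties are broken arbitrarily, and all indices are taken if there are fewer.
>
> **Step 3:** apply the Partition Procedure to every $\mathcal D^i$ with $i\in\bigcup_j I^f_j$.

Only finitely many quotas are nonzero. Let $\{\mathcal D^i:i\in I_k\}$ be the partition at the end of stage $k$, and let $\Delta_k=\max_{i\in I_k}\delta_i$. For $t>0$ define

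$$
S(t,\delta)=n\log_3(3/\delta)\,\bigl(2+|\log_2(t/\delta)|\bigr)^2\,\mathcal N(X_{2t},\delta/3).
$$

The next result shows that a good hyperinterval stays undivided only if many others are nearly as good. It needs no assumption beyond continuity.

**Proposition 2** *The algorithm has the following properties.*

*i) The first $k$ stages use at most $16nk2^k$ evaluations.*

*ii) If $i\in I_k$, $t>0$ and $e(x^i)\le t$, then $2^k<S(t,\delta_i)$.*

*iii) $\Delta_k\to0$. Hence every point of $\mathcal D$ is the intersection of a strictly nested sequence.*

**Proof.** Point i). The quotas of stage $k$ add up to at most $2^k(1+k\ln2)(\pi^2/3-1)\le4k2^k$. The number of evaluations is therefore at most $1+8n\sum_{s\le k}s2^s\le16nk2^k$.

Point ii). Let $\ell$ be the level of $\mathcal D^i$ and let $j=\lceil\log_2(t/\delta_i)\rceil$, so that $t\le2^j\delta_i<2t$. We claim that at least $q_{\ell j}+1$ generated hyperintervals of level $\ell$ have their centroids in $X_{2t}$. One of them is $\mathcal D^i$, which settles the case $q_{\ell j}=0$.

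If $q_{\ell j}\ge1$, then level $\ell$ was treated in stage $k$. The hyperinterval $\mathcal D^i$ was present at that moment, since the rest of the stage creates only higher levels. Thus $i\in I^w_j\setminus I^f_j$. So $q_{\ell j}$ other hyperintervals were selected, and their centroids satisfy $w<2t$ and $f\le f(x^i)\le f^*+t$. This proves the claim. By Proposition 1 ii),

$$
\mathcal N(X_{2t},\delta_i/3)\ge q_{\ell j}+1>\frac{2^k}{(\ell+1)(1+|j|)^2}.
$$

The result follows from Proposition 1 i) and $|j|\le1+|\log_2(t/\delta_i)|$.

Point iii). Take $t=1+\max_{\mathcal D}e$. By point ii), the size $\delta$ is absent from the partition once $2^k\ge S(t,\delta)$. Only finitely many sizes exceed a given positive number. $\square$

Given a budget $N\ge32n$, we perform $k$ stages, where $k$ is the largest integer with $16nk2^k\le N$. Then

$$
k\le\log_2N,\qquad 2^k\ge \frac{N}{64n\log_2N}. \tag{2}
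$$

It remains to choose the centroid $\hat x^k=\hat x(N)$ to be returned. This choice affects neither the sample nor the partition.

### 3.1 Convergence to the global minimum points

Fix a modulus $\sigma$ and put $\lambda_k=\min\{\ln(k+2),\sigma(\Delta_k)^{-1/2}\}$. By Proposition 2 iii), $\lambda_k\to\infty$ and $\lambda_k\sigma(\Delta_k)\to0$. The following rule adapts the lower bound of [4, Proposition 4].

> **Output Rule A**
>
> **Step 1:** among the $i\in I_k$ with $w(x^i)\le\lambda_k\sigma(\delta_i)$, choose one that minimizes $f(x^i)-\lambda_k\sigma(\delta_i)$, and set $\hat x^k=x^i$. If there is none, return any centroid.
>
> **Step 2:** *mark*, permanently, every hyperinterval generated so far, divided or not, such that
> $$\max\{f(x^i)-f(\hat x^k),\,w(x^i)\}\le\sqrt{\sigma(\delta_i)}.$$

Without global information, dense sampling cannot be avoided [14]. We therefore cannot ask that all strictly nested sequences shrink to $X^*$, as in [4, Proposition 6]. The marks identify those that do.

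**Proposition 3** *Apply Rule A after each stage. Assume that some $x^*\in X^*$ and $L>0$ satisfy $w(x)\le L\sigma(|x-x^*|)$ on $\mathcal D$. Then:*

*i) $e(\hat x^k)\to0$;*

*ii) every strictly nested sequence with infinitely many distinct marked members shrinks to a point of $X^*$;*

*iii) every $\bar x\in X^*$ at which $e(x)=O(\sigma(|x-\bar x|))$ is the intersection of such a sequence;*

*iv) if $e(x)\le L\sigma(|x-x^*|)$ on $\mathcal D$ and $\lambda_k\ge L$, then the size $\delta$ of the returned hyperinterval satisfies*

$$
e(\hat x^k)\le\lambda_k\sigma(\delta),\qquad 2^k<S(\lambda_k\sigma(\delta),\delta).
$$

**Proof.** Point i). Let $y^k$ be the centroid of a hyperinterval of the $k$-th partition containing $x^*$. When $\lambda_k\ge L$, this hyperinterval passes the test of Step 1. Hence

$$
w(\hat x^k)\le\lambda_k\sigma(\Delta_k),\qquad f(\hat x^k)\le f(y^k)+\lambda_k\sigma(\Delta_k).
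$$

Since $y^k\to x^*$, the claim follows. In particular, $f(\hat x^k)\to f^*$.

Point ii). Along a strictly nested sequence the sizes tend to zero, and the centroids tend to the intersection point $\bar x$. Each stage marks finitely many hyperintervals, so the marking stages of the distinct marked members tend to infinity. Passing to the limit in Step 2 gives $w(\bar x)=0$ and $f(\bar x)\le f^*$.

Point iii). Take a strictly nested sequence shrinking to $\bar x$. All its sufficiently small members satisfy $e(x^i)<\sqrt{\sigma(\delta_i)}$. Since $f(\hat x^k)\to f^*$, each of them is eventually marked.

Point iv). For the hyperinterval with centroid $y^k$, the quantity minimized in Step 1 is at most $f^*$. The same is then true for the returned one. Together with the test on $w$, this gives the first inequality. The second follows from Proposition 2 ii). $\square$

The modulus $\sigma(t)=1/(2-\ln t)$ satisfies $t^\alpha=O(\sigma(t))$ for all $\alpha>0$. With this one choice, points i) and ii) hold whenever the constraints are Hölder. If $f$ is Hölder too, the sequences in point ii) identify exactly $X^*$. For Lipschitz problems, $\sigma(t)=t$ gives explicit rates.

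**Corollary 1** *Let $f$ and $w$ be Lipschitz, and let $\operatorname{vol}(X_t)=O(t^{n-d})$ for some $d\in[0,n]$. Rule A with $\sigma(t)=t$ gives*

$$
e(\hat x(N))\le
\begin{cases}
N^{-1/d}(\log N)^{2/d+o(1)} & \text{if } d>0,\\
\exp\bigl(-N/(\log N)^{1+o(1)}\bigr)&\text{if } d=0.
\end{cases}
$$

**Proof.** For large $k$, Propositions 3 iv) and 1 iii) give $e(\hat x^k)\le\lambda_k\delta$ and

$$
2^k\le A\lambda_k^{n+2}\ln(3/\delta)\,\delta^{-d},
$$

with $A$ independent of $k$. If $d=0$, then $\delta\le3\exp(-2^k/(A\lambda_k^{n+2}))$. If $d>0$, either $\delta\le2^{-k/d}$ or $\ln(3/\delta)=O(k)$, and in both cases $\delta^d=O(k\lambda_k^{n+2}2^{-k})$. Now use (2) and $\lambda_k\le\ln(k+2)$. $\square$

### 3.2 The classes on which convergence is possible

Let $\Omega$ be a nonempty set of moduli. Denote by $\mathcal P_\Omega$ the set of problems (1) for which

$$
|w(x)-w(y)|\le L\,\omega(|x-y|)\qquad\text{for all }x,y\in\mathcal D,
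$$

with some $L>0$ and $\omega\in\Omega$ depending on the problem. The next result shows that Rule A covers every such class that any algorithm can cover.

**Proposition 4** *The following statements are equivalent:*

*i) some algorithm, possibly randomized, has $e(\hat x(N))\to0$ in probability on every problem of $\mathcal P_\Omega$;*

*ii) there is a modulus $\sigma$ such that each $\omega\in\Omega$ satisfies $\omega(t)=O(\sigma(t))$ as $t\to0$.*

*Under ii), Rule A with this $\sigma$ converges on $\mathcal P_\Omega$. No algorithm converges on all continuous problems.*

**Proof.** Under ii), each ratio $\omega/\sigma$ is bounded on $(0,1]$, so Proposition 3 i) applies. The last assertion follows from the equivalence by taking for $\Omega$ the set of all moduli, since $\sqrt\sigma$ is a modulus that is not $O(\sigma)$.

Now fix an algorithm satisfying i). We use problems with $f(x)=x_1$ and a single constraint $h=w\ge0$.

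*A tree of problems.* Let $s=(j_1,\dots,j_\nu)$ be a strictly increasing sequence of positive integers, with $\nu\ge0$ and $j_0=0$. We construct a Lipschitz function $w_s\ge0$ whose zero set is the face $x_1=1$, and a cube $Q_s\subseteq[0,1/2]^n$ on which $w_s=2^{-j_\nu}$. For the empty sequence, take $w_s=\min\{1,2-2x_1\}$ and $Q_s=[0,1/2]^n$.

Suppose that $w_s$ and $Q_s$ are given. The corresponding problem lies in $\mathcal P_\Omega$, because $\omega(t)\ge\omega(1)t$ for every modulus. Hence there is a budget $N_s>\nu$ for which $\hat x_1(N_s)\ge3/4$ with probability at least $3/4$.

Divide $Q_s$ into at least $4N_s$ congruent cubes. For one of them, say $R_s$, this run samples the interior with probability at most $1/4$. Let $z_s$ be its centre and $r_s$ its half-side. For $j>j_\nu$, define

$$
\psi_s(x)=\min\{1,\max\{0,\,2-2|x-z_s|/r_s\}\},
$$

$$
w_{sj}=w_s-(2^{-j_\nu}-2^{-j})\psi_s,\qquad Q_{sj}=\{x:|x-z_s|\le r_s/2\}.
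$$

These have the required properties.

*The modulus.* For $s$ of length $\nu$, put

$$
\varphi_s(t)=\inf\{2^{\nu+1-j}: j>j_\nu,\ r_{sj}\ge t\},
$$

with $\inf\emptyset=\infty$. Each $\varphi_s$ is nondecreasing and tends to zero as $t\to0$. Enumerate these countably many functions. Choose $t_m\downarrow0$ in $(0,1]$ so that the first $m$ of them are at most $2^{-m}$ at $t_m$. Then

$$
\sigma(t)=\sum_{m\ge1}2^{-m}\min\{1,t/t_{m+1}\}
$$

is a modulus, and $\sigma\ge2^{-m}$ on $[t_{m+1},t_m]$. Hence each $\varphi_s$ is at most $\sigma$ near zero.

*The contradiction.* Assume that some $\omega\in\Omega$ is not $O(\sigma)$. For every $s$ there is then a $t$ with $\omega(t)>\varphi_s(t)$, and so a $j>j_\nu$ with $\omega(r_{sj})\ge2^{\nu+1-j}$. By induction we obtain $j_1<j_2<\cdots$ whose initial segments $s_\nu$ satisfy

$$
\omega(r_{s_\nu})\ge2^{\nu-j_\nu},\qquad \nu\ge1.
$$

The functions $w_{s_\nu}$ decrease uniformly to a function $w\ge0$. For $\nu\ge1$, concavity of $\omega$ shows that the values of $w_{s_\nu}-w_{s_{\nu+1}}$ at two points at distance $t$ differ by at most

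$$
2^{1-j_\nu}\min\{1,t/r_{s_\nu}\}\le2^{1-j_\nu}\frac{\omega(t)}{\omega(r_{s_\nu})}\le2^{1-\nu}\omega(t).
$$

These bounds are summable and $w_{s_1}$ is Lipschitz, so the problem with constraint $w$ lies in $\mathcal P_\Omega$. Since $w$ vanishes on $\bigcap_\nu Q_{s_\nu}\neq\emptyset$, its optimal value is at most $1/2$.

On the other hand, $w=w_{s_\nu}$ outside the interior of $R_{s_\nu}$. Run the algorithm on both problems with budget $N_{s_\nu}$ and the same random choices. With probability at least $1/2$, the runs coincide and return a point with $x_1\ge3/4$. Thus the error is at least $1/4$ with probability at least $1/2$, for arbitrarily large budgets. This contradicts i). $\square$

## 4 Attainable rates under unknown smoothness

Corollary 1 uses the knowledge that the problem is Lipschitz. We now determine what happens when the Hölder exponent is also unknown.

**Definition 1** *Let $c=(\alpha,\beta,\theta)\in(0,1]\times[0,n]\times[0,1]$ and $C\ge1$. The class $\mathcal P(c,C)$ consists of the problems (1) such that:*

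*i) $f$ and $w$ are $\alpha$-Hölder on $\mathcal D$ with constant $C$;*

*ii) $\operatorname{vol}(X_t)\le Ct^\beta$ for all $t>0$;*

*iii) $f(x)\ge f^*-Cw(x)^\theta$ whenever $w(x)>0$.*

For $\beta=\theta=0$, only the Hölder condition remains. Condition iii) is calmness of order $\theta$. For $\theta=1$ it expresses exactness of the usual penalty function [3]. For continuous subanalytic data it holds with some $C$ and $\theta>0$, by the Łojasiewicz inequality (see [10]).

For two triples $c=(\alpha,\beta,\theta)$ and $c'=(\alpha',\beta',\theta')$, put

$$
d(c,c')=\frac n{\alpha'}-\max\{\beta,\beta'\}\ge0,\qquad d(c)=d(c,c).
$$

The number $d(c)$ plays the role of the near-optimality dimension.

**Definition 2** *Let $\Gamma$ be any set of triples and let $\gamma_f,\gamma_w:\Gamma\to[0,\infty)$. An algorithm* attains *$(\gamma_f,\gamma_w)$ if, for all $c\in\Gamma$, $C\ge1$ and $\eta>0$,*

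$$
\sup_{\mathcal P(c,C)}\mathbb E\max\{0,f(\hat x(N))-f^*\}=O(N^{\eta-\gamma_f(c)}),\qquad
\sup_{\mathcal P(c,C)}\mathbb E\,w(\hat x(N))=O(N^{\eta-\gamma_w(c)}).
$$

*The algorithm may depend on $\Gamma,\gamma_f,\gamma_w$, but not on $c$ or $C$.*

Our second output rule also has two levels, now in the opposite order. It first sets a ceiling for the objective and then minimizes the violation below that ceiling. Write

$$
K=2^k/k^{n+7},\qquad d_k(c)=\max\{d(c),1/k\}.
$$

We call $\mathcal D^i$, $i\in I_k$, *resolved* for $c'\in\Gamma$ if

$$
\alpha'\ge1/k\qquad\text{and}\qquad w(x^i)/k\le\delta_i^{\alpha'}\le K^{-1/d_k(c')}. \tag{3}
$$

> **Output Rule B**
>
> **Step 1:** with $\inf\emptyset=\infty$, compute
> $$G_i=k^2\inf\{K^{-\gamma_f(c')}:\mathcal D^i\text{ is resolved for }c'\},\qquad U=\min_{i\in I_k}\{f(x^i)+G_i\}.$$
>
> **Step 2:** among the centroids $x^i$, $i\in I_k$, with $f(x^i)\le U$, return one with the smallest value of $w$.

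We can now state the main result.

**Proposition 5** *Consider the following conditions, for all $c=(\alpha,\beta,\theta)$ and $c'$ in $\Gamma$:*

$$
\gamma_f(c)\,d(c)\le1,\qquad\gamma_w(c)\,d(c)\le1, \tag{4}
$$

$$
\gamma_w(c)\,d(c,c')>1\quad\Longrightarrow\quad\gamma_f(c')\,d(c,c')\le\theta. \tag{5}
$$

*i) If some algorithm, possibly randomized, attains $(\gamma_f,\gamma_w)$, then (4) and (5) hold.*

*ii) If (4) and (5) hold, the algorithm of Section 3 with Rule B attains $(\gamma_f,\gamma_w)$. More precisely, for all $c\in\Gamma$ and $C\ge1$ there is a $k_0$ such that, for $k\ge k_0$ and every problem in $\mathcal P(c,C)$,*

$$
f(\hat x^k)-f^*\le2k^2K^{-\gamma_f(c)},\qquad w(\hat x^k)\le kK^{-\gamma_w(c)}. \tag{6}
$$

**Proof.** Point i). Fix $c,c'$ with $d=d(c,c')>0$, as there is nothing to prove when $d=0$. Put

$$
\mu=\max\{\beta,\beta'\},\qquad m=\lceil(4N+4)^{1/n}\rceil,\qquad\tau=(8m)^{-n/d},\qquad C=2^n+2.
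$$

Then $\tau$ is of exact order $N^{-1/d}$. Take $N$ so large that $\tau\le1/2$. Divide $Q=[0,\tau^{\mu/n}/4]^n$ into $m^n$ congruent cubes $Q_j$ with centres $z_j$, $j\ge1$. Their half-side is $\tau^{\mu/n}/(8m)=\tau^{1/\alpha'}$. Define

$$
v(x)=\tau+\operatorname{dist}(x,Q),\qquad b_j(x)=\max\{0,\tau-|x-z_j|^{\alpha'}\}.
$$

The function $v$ is $1$-Lipschitz. The function $b_j$ is $\alpha'$-Hölder with constant $1$ and vanishes outside the interior of $Q_j$. Moreover,

$$
\operatorname{vol}\{v\le t\}\le\operatorname{vol}\{v-b_j\le t\}\le2^nt^\mu,\qquad t>0. \tag{7}
$$

Indeed, for $t<\tau$ the second set is a cube of half-side $t^{1/\alpha'}\le t^{\mu/n}$. For $\tau\le t\le1$ it lies in a cube of side $\tau^{\mu/n}/4+t\le2t^{\mu/n}$. For $t>1$ the bound is trivial.

Since $m^n\ge4(N+1)$, averaging over $j$ gives the following fact.

(H) For any fixed input functions, there is a $j$ such that, with probability at least $3/4$, neither the sample points nor the returned point lie in the interior of $Q_j$.

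On this event, changing the input in the interior of $Q_j$ does not change the run.

To prove (4), take $c'=c$. The problems $(f,h)=(v-b_j,0)$ and $(f,h)=(0,v-b_j)$ have $f\ge f^*=0$ and $e=v-b_j$. By (7) they belong to $\mathcal P(c,C)$. Apply (H) to the inputs $(v,0)$ and $(0,v)$, respectively. As $e\ge\tau$ outside the interior of $Q_j$, the worst-case expected gap and violation are each at least $3\tau/4$. This gives (4).

To prove (5), let $\mathbf 1=(1,\dots,1)$ and

$$
f(x)=\tau^\theta\min\{1,\max\{0,4x_1-1\}\},\qquad w_0(x)=\min\{v(x),|x-\mathbf 1|\},\qquad w_j=w_0-b_j.
$$

Since $w_0=v=\tau$ on $Q$, all these functions are nonnegative. By (7), the sets $\{w_0\le t\}$ and $\{w_j\le t\}$ have volume at most $(2^n+1)t^\mu$. The function $f$ is $4$-Lipschitz.

The problem with $h=w_0$ has the single feasible point $\mathbf 1$, so $f^*=\tau^\theta$. We have $f<f^*$ only where $x_1<1/2$. There $w_0\ge\tau$, and hence $f\ge0\ge f^*-w_0^\theta$. So this problem lies in $\mathcal P(c,C)$.

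In the problem with $h=w_j$, the point $z_j$ is feasible, so $f^*=0=\min_{\mathcal D}f$. This problem therefore lies in $\mathcal P(c',C)$.

Suppose that $\gamma_w(c)d>1$. The expected violation on the first problem is then $o(\tau)$. For large $N$, the algorithm must return a point with $x_1\ge1/2$ with probability at least $3/4$. By (H), for some $j$ it does so on the problem with $h=w_j$ with probability at least $1/2$. Its expected gap on that problem is at least $\tau^\theta/2$. Hence $\gamma_f(c')\le\theta/d$.

Point ii). Fix a problem in $\mathcal P(c,C)$, and note that $e\le C$. Throughout, $k$ is large in terms of $n,c,C,\gamma_f(c),\gamma_w(c)$ only. In particular, $K>1$ and $k\ge\max\{2C,1/\alpha,\gamma_f(c),\gamma_w(c)\}$. By (4),

$$
\rho:=K^{-1/d_k(c)}\le\min\{K^{-\gamma_f(c)},K^{-\gamma_w(c)}\}\le1. \tag{8}
$$

If $i\in I_k$ and $\max\{e(x^i),\delta_i^\alpha\}\le t\le C$, then $1\le t/\delta_i\le C/\delta_i$. Propositions 2 ii) and 1 iii) therefore give

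$$
2^k\le A\bigl(1+\log_2(1/\delta_i)\bigr)^3\,t^\beta\delta_i^{-n}, \tag{9}
$$

where $A$ depends only on $n$ and $C$.

We first show that, for $i\in I_k$,

$$
e(x^i)\le C\delta_i^\alpha\quad\Longrightarrow\quad\delta_i^\alpha\le\rho. \tag{10}
$$

If instead $\delta_i^\alpha>\rho$, then $\log_2(1/\delta_i)\le k^2/\alpha$ and $\delta_i^{\alpha\beta-n}\le\rho^{-d(c)}\le K$. Taking $t=C\delta_i^\alpha$ in (9) gives $k^{n+7}\le AC^n(1+k^2/\alpha)^3$, which is false for large $k$.

Let $y$ be the centroid of a hyperinterval of the partition that contains a global minimum point. This hyperinterval satisfies the premise of (10). Hence it is resolved for $c$, and $e(y)\le C\rho$. It follows that

$$
f(\hat x^k)\le U\le f^*+C\rho+k^2K^{-\gamma_f(c)},
$$

which, with (8), proves the first bound in (6).

We turn to the second bound. If $f(y)\le U$, then $w(\hat x^k)\le w(y)\le C\rho$, and we are done. Assume therefore that

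$$
U<f(y)\le f^*+C\rho. \tag{11}
$$

Choose $i$ with $U=f(x^i)+G_i$, and put $t=w(x^i)$ and $u=t/k$. Since $f(x^i)\le U$, we have $w(\hat x^k)\le ku$. It suffices to derive a contradiction from

$$
u>K^{-\gamma_w(c)}. \tag{12}
$$

By (8) and (12), $t>k\rho$. With (11), this gives $e(x^i)=t$. We also have $\delta_i^\alpha\le t$, since otherwise (10) would give $t<\rho$. Thus (9) holds for this $i$ and $t$.

Let $c'$ be any triple for which $\mathcal D^i$ is resolved. By (3) and (12), $K^{-k}<u\le K^{-1/d_k(c')}$. Hence $d_k(c')=d(c')$, and

$$
u^{-(n/\alpha'-\beta')}\ge K. \tag{13}
$$

From (3) we also get $\delta_i\ge u^{1/\alpha'}$ and $1/\alpha'\le k$. With (12), these imply $\log_2(1/\delta_i)\le\gamma_w(c)k^2$. Substituting in (9) gives

$$
2^k\le A\bigl(1+\gamma_w(c)k^2\bigr)^3k^n\,u^{-(n/\alpha'-\beta)}.
$$

The factor in front does not depend on $c'$, and it is at most $k^{n+7}$ for large $k$. Therefore

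$$
u^{-(n/\alpha'-\beta)}\ge K. \tag{14}
$$

One of (13) and (14) reads $u^{-d(c,c')}\ge K$. So $d(c,c')>0$ and $u\le K^{-1/d(c,c')}$. Comparison with (12) shows that $\gamma_w(c)d(c,c')>1$. Condition (5) now yields

$$
K^{-\gamma_f(c')}\ge K^{-\theta/d(c,c')}\ge u^\theta.
$$

This holds for every such $c'$, so $G_i\ge k^2u^\theta\ge kt^\theta$. By Definition 1 iii) and $t^\theta\ge\rho^\theta\ge\rho$,

$$
U=f(x^i)+G_i\ge f^*+(k-C)t^\theta\ge f^*+C\rho.
$$

This contradicts (11) and proves (6). Finally, (2) gives $K\ge N/(64n(\log_2N)^{n+8})$, so the required rates are attained. $\square$

The bound $e(y)\le C\rho$ does not involve the output rule. Thus, for every class with $d(c)>0$, the same sample contains a point with error $N^{-1/d(c)}$ up to logarithmic factors. Condition (5) measures the difficulty of recognizing such a point.

**Corollary 2** *Consider triples with $d(c)>0$.*

*i) If all triples in $\Gamma$ have the same $\alpha$, then $\gamma_f=\gamma_w=1/d(c)$ is attainable.*

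*ii) If all triples in $\Gamma$ have $\theta\ge\theta_0$, where $\theta_0\in[0,1]$, then $\gamma_w=1/d(c)$ and $\gamma_f=\theta_0/d(c)$ are attainable together.*

*iii) Let $\alpha<1$. An algorithm with violation exponent greater than $\alpha/n$ on $(1,0,\theta)$ has gap exponent at most $\theta\alpha/n$ on $(\alpha,0,\theta')$, for every $\theta'$. Hence the factor $\theta_0$ in point ii) cannot be increased in general. Moreover, no algorithm has both exponents positive on all the classes $(\alpha,0,0)$, $0<\alpha\le1$.*

*iv) The positive exponents*

$$
\gamma_w=\min\{\theta,1/d(c)\},\qquad\gamma_f=\min\{1/d(c),1/d(c)^2\}
$$

*are attainable simultaneously on all triples with $\theta>0$.*

**Proof.** In points i), ii) and iv), condition (4) is immediate.

Point i). Here $d(c,c')\le d(c)$, so the premise of (5) never holds.

Point ii). Since $d(c,c')\le d(c')$, the conclusion of (5) always holds.

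Point iii). Apply (5) with $d(c,c')=n/\alpha$. For the last assertion, take $\theta=0$ and $\alpha$ small.

Point iv). The premise of (5) gives $\theta>1/d(c,c')\ge1/d(c')\ge\gamma_f(c')d(c,c')$. $\square$

## 5 Conclusions

A two-level DIRECT-type algorithm can identify the solutions of a constrained problem without Lipschitz overestimates or constraint qualifications. On classes defined by moduli of continuity of the violation, it converges, with a suitable output rule, whenever any algorithm can. On the Hölder classes of Definition 1, conditions (4) and (5) describe all attainable exponents. In contrast with the bound constrained case, unknown smoothness can have a polynomial cost even with exact evaluations.

Some questions remain. We do not claim that the logarithmic factors are optimal. Proposition 5 concerns rates that are uniform over classes with $\alpha\le1$ and $\beta\le n$. Other ranges of the parameters, and asymptotic rates on individual problems, may obey different conditions. Finally, our analysis is theoretical, and the practical behaviour of the method, for instance with the local searches used in [4], has not been tested.
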